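# Box distance via observable distance in Euclidean space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakajima proved that Gromov's box distance and observable distance are each attained by a transport plan. We ask how far a plan that is good for one distance can be from being good for the other. For measures on $\mathbb R^n$ with bounded diameter, a plan of observable cost $\varepsilon$ has box cost $O(\varepsilon\log(1/\varepsilon)/\log\log(1/\varepsilon))$. This is the exact order of the modulus of continuity between the two distances for every $n\ge2$. We also determine the order of the smallest factor within which a single plan is optimal for both.

**Contents.** 1. Introduction. 2. Preliminaries. 3. Distortion via Kantorovich potentials. 4. Lower bound via lacunary sets. 5. Dependence on the dimension and on the metric. 6. Applications.

## 1. Introduction

Gromov [G] compares two metric measure spaces (mm-spaces) in two ways. The box distance $\square$ compares their metrics, and the observable distance $d_{\rm conc}$ compares their 1-Lipschitz functions. We always have $d_{\rm conc}\le\square$ ([S, Proposition 5.5]), and high-dimensional spheres show that there is no converse in general.

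Nakajima [N] expressed both distances as minima over the same set of transport plans:
$$\square(X,Y)=\min_{\pi\in\Pi(m_X,m_Y)}\operatorname{dis}\pi,\qquad d_{\rm conc}(X,Y)=\min_{\pi\in\Pi(m_X,m_Y)}d^\pi_{\rm conc}.$$
The two costs are recalled in Section 2. His proof that $d_{\rm conc}$ is nondegenerate shows that they vanish on the same plans. This suggests two questions. How large can $\operatorname{dis}\pi$ be when $d^\pi_{\rm conc}$ is small? Can one plan be nearly optimal for both problems?

We answer both questions for measures on Euclidean space. Let $\mathcal E_n(D)$ be the class of mm-spaces that are closed subsets of $\mathbb R^n$ of diameter at most $D$, with the Euclidean metric and an arbitrary Borel probability measure. Put
$$L(t):=\frac{\log(16+t)}{\log\log(16+t)}\qquad(t\ge0).$$
The letters $c$ and $C$ denote positive absolute constants.

**Theorem 1.1.** *For each $n$ there is a constant $C_n\le(2n)^{Cn}$ with the following property. Let $X,Y\in\mathcal E_n(D)$, $\pi\in\Pi(m_X,m_Y)$ and $\varepsilon>0$. If $d^\pi_{\rm conc}\le\varepsilon$, then*
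$$\operatorname{dis}\pi\le C_n\,\varepsilon\,L(D/\varepsilon).$$
*For $n=1$ we have $\operatorname{dis}\pi\le2\varepsilon$.*

The factor $L$ is necessary already in the plane, even after minimizing over plans.

**Theorem 1.2.** *Let $n\ge2$ and $0<\varepsilon\le D$. Let $\omega$ be the supremum of $\square(X,Y)$ over all $X,Y\in\mathcal E_n(D)$ with $d_{\rm conc}(X,Y)\le\varepsilon$. Then*
$$c\min\{1,\varepsilon L(D/\varepsilon)\}\le\omega\le C_n\min\{1,\varepsilon L(D/\varepsilon)\}.$$

In particular, without a bound on the diameter, the two distances are not uniformly equivalent on finite subsets of the plane.

For the second question, let $X$ and $Y$ be non-isomorphic and put
$$\lambda(X,Y):=\inf_{\pi\in\Pi(m_X,m_Y)}\max\left\{\frac{\operatorname{dis}\pi}{\square(X,Y)},\ \frac{d^\pi_{\rm conc}}{d_{\rm conc}(X,Y)}\right\}.$$

**Theorem 1.3.** *For non-isomorphic $X,Y\in\mathcal E_n(D)$ we have*
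$$\lambda(X,Y)\le\sqrt{C_nL\big(D/d_{\rm conc}(X,Y)\big)}.$$
*Conversely, there are finite spaces $X_J,Y_J\in\mathcal E_2(1)$ with $0<d_{\rm conc}(X_J,Y_J)\to0$ and*
$$\lambda(X_J,Y_J)\ge c\sqrt{L\big(1/d_{\rm conc}(X_J,Y_J)\big)}\to\infty.$$

When $Y$ is a point and $X\subset\mathbb R^n$, the coordinate functions give $\square\le2n\,d_{\rm conc}$. For general pairs the dependence on the dimension is not polynomial.

**Theorem 1.4.** *For all large $n$ there are finite spaces $X,Y\in\mathcal E_n(2)$ with $\square(X,Y)\ge1/2$ and $d_{\rm conc}(X,Y)\le e^{-c\sqrt n}$.*

Thus the best constant $C_n$ lies between $e^{c\sqrt n}$ and $(2n)^{Cn}$ for large $n$. We do not determine its growth more precisely.

The closest earlier results are the qualitative one in [N, Theorem 7.5] and the estimates for vector-valued observables in [S, Chapter 5], which discard one exceptional set for each test function. Applying that method to the distance functions from $\delta$-nets of $X,Y\in\mathcal E_n(1)$ leaves distortion $2\delta+2\varepsilon$ outside a set of mass $O(\delta^{-n}\varepsilon)$. This gives only $\operatorname{dis}\pi=O(\varepsilon^{1/(n+1)})$. Theorem 1.1 raises the exponent to $1$ in every dimension, up to the unavoidable factor $L$. Covering numbers alone cannot give this: the theorem fails if $Y$ is only almost isometric, in the bi-Lipschitz sense, to a Euclidean set (Proposition 5.2). Lower bounds for the box distance between particular spaces are given in [Fu]. The formulas of [N] have been extended to geometric data sets in [Y], and the observable distance to extended mm-spaces in [GSV]. We know of no earlier quantitative comparison of the two optimal plans.

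The proof of Theorem 1.1 uses the fact that $d_X^2-d_Y^2$ is a kernel of rank at most $2n+2$. Many disjoint distorted pairs of comparable length therefore produce two large sets between which *every* distance is distorted in the same direction. A Kantorovich potential between these sets is a single observable that detects the distortion. The factor $L$ counts the scales.

## 2. Preliminaries

An mm-space is a complete separable metric space $(X,d_X)$ with a Borel probability measure $m_X$. We write $\mathrm{Lip}_1(X)$ for the set of real 1-Lipschitz functions on $X$. We write $\Pi(m_X,m_Y)$ for the set of probability measures on $X\times Y$ with marginals $m_X$ and $m_Y$.

**Definition 2.1.** Let $\pi$ be any Borel probability measure on $X\times Y$. For a nonempty set $S\subset X\times Y$, put
$$\operatorname{dis}S:=\sup\{|d_X(x,x')-d_Y(y,y')| : (x,y),(x',y')\in S\}.$$
The *box cost* of $\pi$ is
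$$\operatorname{dis}\pi:=\inf_S\max\{\operatorname{dis}S,\,1-\pi(S)\}\in[0,1],$$
where the infimum is over nonempty closed sets. The *observable cost* $d^\pi_{\rm conc}$ is the Hausdorff distance between $\mathrm{pr}_1^*\mathrm{Lip}_1(X)$ and $\mathrm{pr}_2^*\mathrm{Lip}_1(Y)$ in the Ky Fan metric
$$d^\pi_{\rm KF}(F,F'):=\inf\{\varepsilon\ge0:\pi(|F-F'|>\varepsilon)\le\varepsilon\}.$$

**Theorem 2.2** ([N, Theorems 1.1, 5.2, 7.5 and Lemmas 4.6, 5.7]). *The two minimum formulas in the introduction hold, and $d_{\rm conc}(X,Y)=0$ only if $X$ and $Y$ are isomorphic. Both costs are continuous under weak convergence of Borel probability measures on $X\times Y$.*

The next lemma is a standard use of McShane's formula.

**Lemma 2.3.**

1. *We have $d^\pi_{\rm conc}\le\operatorname{dis}\pi$.*
2. *Let $X$ and $Y$ be given by two metrics on one finite probability space $Z$. Suppose that each $f\in\mathrm{Lip}_1(X)$ satisfies $|f(z)-f(z')|\le d_Y(z,z')+\varepsilon$ for all $z,z'$ outside some set of measure at most $\varepsilon$. Suppose the same with $X$ and $Y$ exchanged. Then $d_{\rm conc}(X,Y)\le\varepsilon$.*

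*Proof.* Let $S\subset X\times Y$ be nonempty, and suppose that $|f(x)-f(x')|\le d_Y(y,y')+\varepsilon$ for all $(x,y),(x',y')\in S$. Then
$$g(y):=\inf_{(x',y')\in S}\{f(x')+d_Y(y,y')\}$$
is 1-Lipschitz, and $f(x)-\varepsilon\le g(y)\le f(x)$ on $S$. For (1), apply this and its symmetric version to a set with $\operatorname{dis}S\le\varepsilon$ and $\pi(S)\ge1-\varepsilon$. For (2), apply it to the diagonal plan. ∎

**Lemma 2.4.** *For $f\in\mathrm{Lip}_1(X)$ and $p,q,p',q'\in X$, we have*
$$|f(p)-f(q)|+|f(p')-f(q')|\le\max\{d_X(p,q')+d_X(q,p'),\ d_X(p,p')+d_X(q,q')\}.$$

*Proof.* The left side equals $|(f(p)-f(q))\pm(f(p')-f(q'))|$ for one of the two signs. Regroup the four terms. ∎

Since $s/\log s$ is increasing for $s\ge e$, the function $L$ is increasing and $L\ge e$. For the same reason, if $K\ge4$ and $J\ge1$, then
$$\log(16+t)\le KJ\log(J+1)\quad\Longrightarrow\quad L(t)\le KJ.\tag{2.1}$$

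## 3. Distortion via Kantorovich potentials

The purpose of this section is to prove Theorem 1.1.

### 3.1. Rectangles in a matrix of low rank

Large rectangles on which an inner product has constant sign were found in [APPRS]. We need a version that also bounds the entries away from zero, with no assumption on the lengths of the vectors. The change of coordinates below is a regularized form of the scatter estimator of Kent and Tyler [KT]. It plays the role of Forster's isotropic position [Fo]; see [BHKR] for a related use of that position.

**Lemma 3.1.** *Put $\eta_N:=\frac13(13\sqrt N)^{-N}$. Let $u_1,\dots,u_m,v_1,\dots,v_m\in\mathbb R^N$ satisfy $|\langle u_i,v_i\rangle|\ge1$ for all $i$. Then there are $A,B\subset\{1,\dots,m\}$ with $\#A=\#B\ge\eta_Nm$ and a sign $s\in\{\pm1\}$ such that*
$$s\langle u_i,v_j\rangle\ge\frac1{10\sqrt N}\qquad(i\in A,\ j\in B).$$

*Proof.* Choose $\mu>0$ with $\mu|v_j|^2\le1/6$ for all $j$. On positive definite symmetric matrices, consider
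$$\Phi(P):=\log\det P-\mu\operatorname{tr}P-\frac{2N}m\sum_i\log(1+\langle Pu_i,u_i\rangle).$$
The last sum is nonnegative, so $\Phi\to-\infty$ when an eigenvalue of $P$ tends to $0$ or $\infty$. Hence $\Phi$ has a maximizer $P$. Put
$$\tilde u_i:=P^{1/2}u_i,\qquad\tilde v_j:=P^{-1/2}v_j,\qquad w_i:=\frac{\tilde u_i}{\sqrt{1+|\tilde u_i|^2}}.$$
Then $\langle\tilde u_i,\tilde v_j\rangle=\langle u_i,v_j\rangle$ and $|w_i|<1$. The equation $\nabla\Phi(P)=0$, multiplied by $P^{1/2}$ on both sides, reads
$$\mathrm{Id}=\mu P+\frac{2N}m\sum_iw_iw_i^{\mathsf T}.\tag{3.1}$$

Taking traces gives $\frac1m\sum_i|w_i|^2\le\frac12$. So the set $H:=\{j:|w_j|^2\le3/4\}$ has at least $m/3$ elements. For $j\in H$ we have $|\tilde u_j|^2\le3$, and hence $|\tilde v_j|^2\ge1/3$. The unit vector $e_j:=\tilde v_j/|\tilde v_j|$ therefore satisfies
$$\mu\langle Pe_j,e_j\rangle=\mu|v_j|^2/|\tilde v_j|^2\le\tfrac12.$$
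By (3.1),
$$\frac1m\sum_i\langle w_i,e_j\rangle^2\ge\frac1{4N}\qquad(j\in H).\tag{3.2}$$

Put $\theta:=(8N)^{-1/2}$. A $\theta/2$-separated subset of the unit sphere has at most $(1+4/\theta)^N\le(13\sqrt N)^N$ points. Hence there is $j_0\in H$ such that
$$B:=\{j\in H:|e_j-e_{j_0}|\le\theta/2\}$$
has at least $\eta_Nm$ elements. By (3.2) and $|w_i|<1$, at least $m/(8N)$ indices $i$ satisfy $|\langle w_i,e_{j_0}\rangle|\ge\theta$. So for one sign $s$, the set
$$A:=\{i:s\langle w_i,e_{j_0}\rangle\ge\theta\}$$
has at least $m/(16N)\ge\eta_Nm$ elements. For $i\in A$ and $j\in B$,
$$s\langle u_i,v_j\rangle=\sqrt{1+|\tilde u_i|^2}\;|\tilde v_j|\;s\langle w_i,e_j\rangle\ge\frac{\theta}{2\sqrt3}\ge\frac1{10\sqrt N}.$$
Finally, remove elements from the larger of $A$ and $B$ until the sizes agree. ∎

### 3.2. Finitely supported measures

In this subsection we fix $X,Y\in\mathcal E_n(D)$, the index set $I:=\{1,\dots,M\}$, and a measure
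$$\pi=\frac1M\sum_{i\in I}\delta_{(x_i,y_i)}\quad\text{on }X\times Y\quad\text{with}\quad d^\pi_{\rm conc}<\varepsilon.$$
Repeated points are allowed, and $\pi$ need not be a transport plan. Write
$$a(i,j):=|x_i-x_j|,\qquad b(i,j):=|y_i-y_j|,\qquad\rho:=\max\{a,b\}.$$
The definition of $d^\pi_{\rm conc}$ gives the following property.

> **(O)** For each $f\in\mathrm{Lip}_1(X)$ there is $E\subset I$ with $\#E\le\varepsilon M$ such that $|f(x_i)-f(x_j)|\le b(i,j)+2\varepsilon$ for all $i,j\notin E$. The same holds with the two spaces exchanged.

**Lemma 3.2.** *There is $G\subset I$ with $\#(I\setminus G)\le2n\varepsilon M$ such that*
$$\rho\le\sqrt n\,(\min\{a,b\}+2\varepsilon)\quad\text{on }G\times G.$$

*Proof.* Apply (O) to the $n$ coordinate functions of $X$ and the $n$ coordinate functions of $Y$. Remove the $2n$ exceptional sets. ∎

**Lemma 3.3.** *Let $r>0$. Let $(A_Q,B_Q)$ be a finite family of pairs of nonempty subsets of $I$ with $\#A_Q=\#B_Q$, and put $I_Q:=A_Q\cup B_Q$. Assume that*

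1. *$a>b+2\varepsilon$ on $A_Q\times B_Q$;*
2. *$a\le r$ on $I_Q\times I_Q$;*
3. *$a\ge r$ on $I_Q\times I_{Q'}$ whenever $Q\ne Q'$.*

*Then $\sum_Q\#A_Q\le\varepsilon M$. The same holds with $a$ and $b$ exchanged.*

*Proof.* Choose a bijection $\sigma_Q:A_Q\to B_Q$ minimizing $\sum_ia(i,\sigma_Qi)$. By Birkhoff's theorem and Kantorovich–Rubinstein duality, there is a 1-Lipschitz function $f_Q$ on $\{x_i:i\in I_Q\}$ with
$$\sum_{i\in A_Q}\big(f_Q(x_i)-f_Q(x_{\sigma_Qi})\big)=\sum_{i\in A_Q}a(i,\sigma_Qi).$$
Since $f_Q$ is 1-Lipschitz, equality holds term by term. By (2), we may add a constant so that $0\le f_Q\le r$. By (3), the functions $f_Q$ together form a 1-Lipschitz function on the union of their domains. Extend it to $f\in\mathrm{Lip}_1(X)$, and let $E$ be given by (O).

By (1), we have $f(x_i)-f(x_{\sigma_Qi})>b(i,\sigma_Qi)+2\varepsilon$. So each pair $\{i,\sigma_Qi\}$ meets $E$. These pairs are disjoint, because (1) gives $A_Q\cap B_Q=\emptyset$ and (3) gives $I_Q\cap I_{Q'}=\emptyset$. Their number is therefore at most $\#E$. ∎

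The next lemma treats a whole band of scales at once. Widening the band by a factor $\Lambda$ costs a factor $\Lambda$ in the distortion and nothing in the mass.

**Lemma 3.4.** *Let $\Lambda>1$, $\delta:=400n^2\Lambda\varepsilon$ and $\ell\ge\delta$. Let $\mathcal M$ be a family of disjoint pairs $\{i,j\}\subset G$ satisfying*
$$|a(i,j)-b(i,j)|>\delta,\qquad\ell<\rho(i,j)\le\Lambda\ell.$$
*Then $\#\mathcal M\le K_n\varepsilon M$, where $K_n:=4(n+2)^{2n}/\eta_{2n+2}$.*

*Proof.* Put $z_i:=(x_i,y_i)\in\mathbb R^{2n}$, $h:=4n\Lambda\ell$ and $r:=\sqrt n\,h$. Partition $\mathbb R^{2n}$ by a uniformly shifted grid of half-open cubes of side $h$. A pair of $\mathcal M$ is separated by the grid with probability at most $2n\Lambda\ell/h=1/2$. Fix a grid that separates at most half of the pairs.

Colour the cubes by their integer coordinates modulo $n+2$. Let $m_Q$ be the number of pairs lying in the cube $Q$. For some colour, the cubes of that colour satisfy
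$$\sum_Qm_Q\ge\frac{\#\mathcal M}{2(n+2)^{2n}}.\tag{3.3}$$
From now on we consider only the cubes of this colour with $m_Q\ge1$.

Inside one cube we have $a,b\le r$. If $i,j\in G$ lie in different cubes, then $\rho(i,j)\ge(n+1)h$, and Lemma 3.2 gives
$$\min\{a(i,j),b(i,j)\}\ge\frac{(n+1)h}{\sqrt n}-2\varepsilon\ge r.$$

Put $N:=2n+2$ and
$$U_i:=(|x_i|^2-|y_i|^2,\ 1,\ -2x_i,\ 2y_i),\qquad V_j:=(1,\ |x_j|^2-|y_j|^2,\ x_j,\ y_j).$$
These are vectors in $\mathbb R^N$ with $\langle U_i,V_j\rangle=a(i,j)^2-b(i,j)^2$. Let $\{i_t,j_t\}$, $1\le t\le m_Q$, be the pairs in $Q$. Since $|a^2-b^2|=|a-b|(a+b)$, we have $|\langle U_{i_t},V_{j_t}\rangle|>\delta\ell$.

Apply Lemma 3.1 to the vectors $U_{i_t}/(\delta\ell)$ and $V_{j_t}$. We obtain a sign $s_Q$ and sets $A_Q\subset\{i_t\}_t$ and $B_Q\subset\{j_t\}_t$ of equal size at least $\eta_Nm_Q$. On $A_Q\times B_Q$, using $N\le4n$, we have
$$s_Q(a-b)=\frac{s_Q(a^2-b^2)}{a+b}\ge\frac{\delta\ell}{10\sqrt N\cdot2r}\ge\frac{\delta}{160n^2\Lambda}>2\varepsilon.$$
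Now apply Lemma 3.3 once to the cubes with $s_Q=1$ and once to those with $s_Q=-1$. This gives $\eta_N\sum_Qm_Q\le2\varepsilon M$, and (3.3) yields the claim. ∎

*Proof of Theorem 1.1.* Since $L$ is continuous, we may assume that $d^\pi_{\rm conc}<\varepsilon$. Measures of the form $\frac1M\sum_i\delta_{(x_i,y_i)}$ are weakly dense among the Borel probability measures on $X\times Y$. By Theorem 2.2, it is enough to prove the estimate in the setting of this subsection.

If $n=1$, Lemma 3.2 already gives $\operatorname{dis}\pi\le2\varepsilon$.

For general $n$, write $L=L(D/\varepsilon)$ and put
$$\Lambda:=\sqrt{\log(16+D/\varepsilon)},\qquad\delta:=400n^2\Lambda\varepsilon.$$
We have $\Lambda\le L$, because $\log s\le\sqrt s$ for $s>0$. Choose a maximal family of disjoint pairs in $G$ with $|a-b|>\delta$. Each such pair has $\delta<\rho\le D$, so it lies in a band
$$\delta\Lambda^k<\rho\le\delta\Lambda^{k+1}$$
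for an integer $k\ge0$ with $\delta\Lambda^k<D$. The number of these bands is at most
$$1+\frac{\log(16+D/\varepsilon)}{\log\Lambda}=1+2L\le3L.$$
By Lemma 3.4, the family has at most $3K_nL\varepsilon M$ pairs.

Remove from $G$ all indices in these pairs, and let $S$ consist of the remaining points $(x_i,y_i)$. Then
$$1-\pi(S)\le(2n+6K_nL)\,\varepsilon.$$
If $S$ is empty, the right side is at least $1$ and thus bounds $\operatorname{dis}\pi$. Otherwise, maximality gives $\operatorname{dis}S\le\delta\le400n^2L\varepsilon$. So the theorem holds with $C_n:=400n^2+2n+6K_n$. ∎

## 4. Lower bound via lacunary sets

In this section we construct the examples for Theorems 1.2 and 1.3. For an integer $J\ge1$, put $T_J:=(100J)^{4J+4}$.

**Proposition 4.1.** *Suppose that $0<\varepsilon\le\beta\le J\varepsilon\le1/8$. There are finite spaces $X,Y\in\mathcal E_2(2\varepsilon T_J)$ with the following properties.*

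1. *$d_{\rm conc}(X,Y)\le\varepsilon$.*
2. *Every $\pi\in\Pi(m_X,m_Y)$ satisfies $\operatorname{dis}\pi\ge J\varepsilon$ or $d^\pi_{\rm conc}\ge\beta$.*
3. *$\beta\le\square(X,Y)\le2\beta$.*

We place one pair of points at each of $J$ scales. Reflecting one point of each pair changes the length of that pair and almost no other distance. The pairs are tilted so that a 1-Lipschitz function can detect at most one of these changes.

Put $W:=(100J)^2$, $t_j:=W^j$ and $T:=T_J=t_{J+1}^2$. For $1\le j\le J$, put $\alpha_j:=3(2J-j)$, so that $3J\le\alpha_j<6J$. Define
$$o:=(0,0),\qquad p_j:=(t_j^2,\ \alpha_jt_j),\qquad q_j^\pm:=(-t_j^2,\ \pm t_j),$$
$$Z^\pm:=\{o\}\cup\{p_j,q_j^\pm:1\le j\le J\},\qquad R(s,h):=(T-s,h).$$
We write $u\approx v$ if $|u-v|\le1/10$.

**Lemma 4.2.**

1. *$|p_j-q_j^\pm|\approx2t_j^2+(\alpha_j\mp1)^2/4$.*
2. *Let $z=(\sigma t_k^2,\gamma t_k)$ be one of $p_k,q_k^\pm$. Let $z'=(s,h)$ be $o$ or one of $p_j,q_j^\pm$ with $j<k$. Then $|z-z'|\approx t_k^2-\sigma s+\gamma^2/2$.*
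3. *For $z=(s,h)$ and $z'=(s',h')$ in $Z^+\cup Z^-$, we have $|z-Rz'|\approx T-s-s'$.*

*Proof.* Put $\Gamma:=6J$, so that $\Gamma^2/W=0.0036$. Let $u>0$ and $v$ be the horizontal and vertical differences of the two points. We use
$$0\le u+\frac{v^2}{2u}-\sqrt{u^2+v^2}\le\frac{v^4}{8u^3}.$$
In (1) and (2), with $t=t_j$ and $t=t_k$ respectively, we have $u\ge t^2/2$ and $|v|\le2\Gamma t$. The last term is then at most $16\Gamma^4/W^2<0.001$. This proves (1).

For (2), write $z'=(\sigma'\tau^2t_k^2,\gamma'\tau t_k)$ with $\sigma'=\pm1$, $|\gamma'|\le\Gamma$ and $0\le\tau\le1/W$. Then
$$\left|\frac{v^2}{2u}-\frac{\gamma^2}2\right|=\left|\frac{(\gamma-\gamma'\tau)^2}{2(1-\sigma\sigma'\tau^2)}-\frac{\gamma^2}2\right|\le4\Gamma^2\tau<0.02.$$

In (3) we have $u\ge T/2$ and $|v|\le2\Gamma t_J$, so $v^2/(2u)\le4\Gamma^2/W^2<0.001$. ∎

**Lemma 4.3.** *For $f\in\mathrm{Lip}_1(Z^-)$, at most one index $j$ satisfies $|f(p_j)-f(q_j^-)|>|p_j-q_j^+|$.*

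*Proof.* Let $j<k$. By Lemmas 2.4 and 4.2(2),
$$|f(p_j)-f(q_j^-)|+|f(p_k)-f(q_k^-)|\le2t_j^2+2t_k^2+\frac{\alpha_k^2+1}2+\frac15.$$
Since $\alpha_j\ge\alpha_k+3$, Lemma 4.2(1) gives
$$|p_j-q_j^+|+|p_k-q_k^+|\ge2t_j^2+2t_k^2+\frac{(\alpha_k+2)^2+(\alpha_k-1)^2}4-\frac15.$$
The second bound exceeds the first by $\alpha_k/2+3/4-2/5>0$. So $j$ and $k$ cannot both have the stated property. ∎

*Proof of Proposition 4.1.* Put
$$X:=Z^-\cup R(Z^+),\qquad Y:=Z^+\cup R(Z^-)=R(X),$$
both with the metric $\varepsilon|\cdot|$. In each space, call the first set the *left half* and the second the *right half*. Each half has diameter at most $3\varepsilon t_J^2\le\varepsilon T/100$. Distances between the halves lie in $[0.9\varepsilon T,2\varepsilon T]$.

In both spaces, give mass $\frac12+\beta-2J\varepsilon$ to $o$, mass $\frac12-\beta-2J\varepsilon$ to $Ro$, and mass $\varepsilon$ to each other point. The left halves then have mass $\frac12+\beta$.

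*Proof of (1).* Identify $X$ with $Y$ by $q_j^-\mapsto q_j^+$ and $Rq_j^+\mapsto Rq_j^-$, fixing the other points. This preserves the measure. By Lemma 4.2(2) and (3), it changes each distance by at most $\varepsilon/5$, except on the pairs $\{p_j,q_j^-\}$ and $\{Rp_j,Rq_j^+\}$. By Lemma 4.2(1),
$$|p_j-q_j^-|-|p_j-q_j^+|\ge\alpha_j-\tfrac15\ge2J.\tag{4.1}$$
So $d_X>d_Y$ on the left exceptional pairs, and $d_X<d_Y$ on the right ones.

Let $f\in\mathrm{Lip}_1(X)$. The inequality $|f(z)-f(z')|\le d_Y(z,z')+\varepsilon$ can fail only on the left exceptional pairs. By Lemma 4.3 it fails on at most one of them. It therefore holds after one point of mass $\varepsilon$ is removed. The reflection $R$ gives the same statement with $X$ and $Y$ exchanged. Now Lemma 2.3(2) proves (1).

*Proof of (2).* Suppose that $\operatorname{dis}\pi<J\varepsilon$. Choose $S$ with $\operatorname{dis}S<J\varepsilon$ and $\pi(S)>1-J\varepsilon$. The complement of $\mathrm{pr}_1S$ has mass less than $J\varepsilon$. So for some $j$ there are $y,y'\in Y$ with $(p_j,y),(q_j^-,y')\in S$. Then $|y-y'|$ differs by less than $J$ from
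$$|p_j-q_j^-|\in[2t_j^2,\tfrac52t_j^2].$$
By Lemma 4.2, every distance in $Z^+$ other than $|p_j-q_j^+|$ is at most $\frac32t_j^2$ or at least $3t_j^2$. Distances between the two halves exceed $3t_j^2$. Together with (4.1), this forces $y$ and $y'$ to lie in the right half of $Y$.

Since $T/100+J<0.9T$, every point of $S$ with first coordinate in the left half of $X$ has second coordinate in the right half of $Y$. Hence
$$\pi(\text{left}\times\text{right})>\tfrac12+\beta-J\varepsilon>\beta.$$
On the other hand, the marginals give
$$\pi(\text{left}\times\text{left})\ge(\tfrac12+\beta)-(\tfrac12-\beta)=2\beta.$$

Let $f$ be $0$ on the left half of $X$ and $\varepsilon T/2$ on the right half. Then $f\in\mathrm{Lip}_1(X)$. If $d^\pi_{\rm conc}<\beta$, there is $g\in\mathrm{Lip}_1(Y)$ with $|f(x)-g(y)|\le\beta$ outside a set of $\pi$-measure at most $\beta$. By the last two displays, $|g|\le\beta$ at some point of each half of $Y$. So $|g|\le\beta+\varepsilon T/100$ on all of $Y$.

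Since $2\beta\le2J\varepsilon<\varepsilon T/4$, it follows that $|f(x)-g(y)|>\beta$ whenever $x$ lies in the right half of $X$. That half has mass $\frac12-\beta>\beta$, a contradiction. Thus $d^\pi_{\rm conc}\ge\beta$.

*Proof of (3).* The lower bound follows from (2) and Lemma 2.3(1). For the upper bound, there is a plan that puts mass $2\beta$ on $(o,o)$ and the rest on the graph of the isometry $R:X\to Y$. ∎

*Proof of Theorem 1.2.* For the upper bound, apply Theorem 1.1 to an optimal plan for $d_{\rm conc}$, and recall that $\square\le1$.

For the lower bound, call $J\ge1$ *admissible* if $J\varepsilon\le1/8$ and $2\varepsilon T_J\le D$. If no $J$ is admissible, then $\varepsilon>1/8$ or $D/\varepsilon<2T_1$. In either case
$$\min\{1,\varepsilon L(D/\varepsilon)\}\le C\min\{\varepsilon,1/2\}.$$
Compare a one-point space with two points of equal mass at distance $\varepsilon$. For this pair $d_{\rm conc}\le\square=\min\{\varepsilon,1/2\}$, which suffices.

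Otherwise let $J$ be the largest admissible integer. Proposition 4.1 with $\beta=J\varepsilon$ gives $\omega\ge J\varepsilon$. Since $J+1$ is not admissible, we have $J\varepsilon>1/16$ or $D/\varepsilon<2T_{J+1}$. In the second case (2.1) gives $L(D/\varepsilon)\le CJ$. The lower bound follows in both cases. ∎

## 5. Dependence on the dimension and on the metric

We first prove Theorem 1.4. We use the following case of the two-family theorem of Frankl and Rödl.

**Theorem 5.1** ([FR]; see [KL, Theorem 7]). *There is $c_0>0$ with the following property. Let $\mathcal F,\mathcal F'$ be families of $2k$-element subsets of $\{1,\dots,4k\}$ such that $\#(F\cap F')\ne k$ for all $F\in\mathcal F$ and $F'\in\mathcal F'$. Then*
$$\#\mathcal F\cdot\#\mathcal F'\le e^{-2c_0k}\binom{4k}{2k}^2.$$

The passage to tensor squares in the next proof is borrowed from Kahn and Kalai [KK].

*Proof of Theorem 1.4.* Put $k:=\lfloor\sqrt{n/32}\rfloor$. Let $\mathcal K$ be the family of $2k$-element subsets of $\{1,\dots,4k\}$ that contain $1$. For $F\in\mathcal K$, let $u_F\in\mathbb R^{4k}$ have entries $(4k)^{-1/2}$ on $F$ and $-(4k)^{-1/2}$ elsewhere. Put $w_F:=u_F\otimes u_F\in\mathbb R^{16k^2}$. These are distinct unit vectors, and
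$$\langle w_F,w_{F'}\rangle=\left(\frac{\#(F\cap F')-k}{k}\right)^2\ge0.$$
Define
$$X:=\{w_F\}_{F\in\mathcal K}\cup\{-w_F\}_{F\in\mathcal K},\qquad Y:=\{(w_F,0)\}_{F\in\mathcal K}\cup\{(0,w_F)\}_{F\in\mathcal K},$$
with the uniform measures. Both belong to $\mathcal E_n(2)$. Identify them by $w_F\mapsto(w_F,0)$ and $-w_F\mapsto(0,w_F)$.

The two metrics agree on each half. Between the halves we have $d_Y=\sqrt2\le d_X$, with equality exactly when $\#(F\cap F')=k$. In particular, $\mathrm{Lip}_1(Y)\subset\mathrm{Lip}_1(X)$.

Put $\kappa:=2e^{-c_0k}$ and take $f\in\mathrm{Lip}_1(X)$. Order each half by the values of $f$, and remove its first and last $\lfloor\kappa\#\mathcal K\rfloor$ points. The removed mass is at most $2\kappa$.

Let $p$ and $q$ be remaining points in different halves. The set $\{f\ge f(p)\}$ in the half of $p$ has more than $\kappa\#\mathcal K=e^{-c_0k}\binom{4k}{2k}$ points. So does the set $\{f\le f(q)\}$ in the half of $q$. By Theorem 5.1, these two sets contain points $p'$ and $q'$ with $d_X(p',q')=\sqrt2$. Therefore
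$$f(p)-f(q)\le f(p')-f(q')\le\sqrt2=d_Y(p,q).$$
Lemma 2.3(2) gives $d_{\rm conc}(X,Y)\le2\kappa$, which is at most $e^{-c\sqrt n}$ for large $n$.

Finally, $\operatorname{diam}Y=\sqrt2$ and $d_X(w_F,-w_F)=2$. If $\operatorname{dis}S<1/2$, then $\mathrm{pr}_1S$ omits one of $\pm w_F$ for each $F$. So $\pi(S)\le1/2$ for every plan $\pi$, and $\square(X,Y)\ge1/2$. ∎

Next we show that Theorem 1.1 needs both metrics to be Euclidean.

**Proposition 5.2.** *Let $n\ge2$ and $0<\theta<1$. There are a finite space $X\in\mathcal E_n(2)$ and an mm-space $Y$ on the same probability space such that $(1-\theta^2/8)\,d_X\le d_Y\le d_X$ and*
$$\square(X,Y)\ge\theta^2/4,\qquad d_{\rm conc}(X,Y)\le C'_n\theta^{n+1},$$
*where $C_n'$ depends only on $n$.*

*Proof.* Choose a maximal family of unit vectors $u_1,\dots,u_J$ with $|u_j\pm u_k|\ge\theta$ for $j\ne k$. By comparing volumes, $J\ge\theta^{1-n}/C'_n$. Put $\delta:=\theta^2/4$. The parallelogram law gives $|u_j\pm u_k|\le2-\delta$ for $j\ne k$.

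Let $X:=\{0,\pm u_1,\dots,\pm u_J\}$, with mass $\delta/J$ at each nonzero point and the remaining mass at $0$. Put $d_Y:=\min\{d_X,2-\delta\}$. The two metrics differ only on antipodal pairs.

By Lemma 2.4, a function $f\in\mathrm{Lip}_1(X)$ satisfies $|f(u_j)-f(-u_j)|>2-\delta$ for at most one $j$. So Lemma 2.3(2) gives $d_{\rm conc}(X,Y)\le\delta/J$. On the other hand, if $\operatorname{dis}S<\delta$, then $\mathrm{pr}_1S$ omits a point of each antipodal pair. Hence $\square(X,Y)\ge\delta$. ∎

For such pairs, no estimate $\square=O(d_{\rm conc}^{\,\gamma})$ holds with $\gamma>2/(n+1)$.

## 6. Applications

We now compare the two optimal plans of Theorem 2.2.

*Proof of Theorem 1.3.* Let $\pi_1$ be optimal for $d_{\rm conc}$ and let $\pi_2$ be optimal for $\square$. Testing the definition of $\lambda$ on each of them, and using Lemma 2.3(1), we get
$$\lambda(X,Y)\le\frac{\operatorname{dis}\pi_1}{\square(X,Y)},\qquad\lambda(X,Y)\le\frac{d^{\pi_2}_{\rm conc}}{d_{\rm conc}(X,Y)}\le\frac{\square(X,Y)}{d_{\rm conc}(X,Y)}.$$
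Multiplying these and applying Theorem 1.1 to $\pi_1$ gives
$$\lambda(X,Y)^2\le\frac{\operatorname{dis}\pi_1}{d_{\rm conc}(X,Y)}\le C_nL\big(D/d_{\rm conc}(X,Y)\big).$$

For the converse, let $X_J,Y_J\in\mathcal E_2(1)$ be given by Proposition 4.1 with $\varepsilon:=1/(2T_J)$ and $\beta:=\sqrt J\,\varepsilon$. Put $\varepsilon_J:=d_{\rm conc}(X_J,Y_J)$. Then $\varepsilon_J\le\varepsilon$, and $\varepsilon_J>0$ because $\square(X_J,Y_J)\ge\beta>0$. Every plan $\pi$ satisfies
$$\operatorname{dis}\pi\ge J\varepsilon\ge\tfrac12\sqrt J\,\square(X_J,Y_J)\qquad\text{or}\qquad d^\pi_{\rm conc}\ge\beta\ge\sqrt J\,\varepsilon_J.$$
Hence $\lambda(X_J,Y_J)\ge\sqrt J/2$.

It remains to compare $J$ with $L(1/\varepsilon_J)$. By Theorem 1.1,
$$\varepsilon\le\square(X_J,Y_J)\le C_2\,\varepsilon_JL(1/\varepsilon_J)\le C\sqrt{\varepsilon_J}.$$
So $1/\varepsilon_J\le CT_J^2$, and (2.1) gives $L(1/\varepsilon_J)\le CJ$. ∎

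The proof shows that one of Nakajima's two optimal plans always satisfies the upper bound of Theorem 1.3. In the worst case, no other plan improves on that bound by more than a factor depending only on $n$.

Finally, we record what happens without a bound on the diameter.

**Corollary 6.1.** *There are finite mm-spaces $X_J,Y_J\subset\mathbb R^2$ with $d_{\rm conc}(X_J,Y_J)\to0$ and $\square(X_J,Y_J)\ge1/8$ for all $J$.*

*Proof.* Take $\varepsilon=1/(8J)$ and $\beta=1/8$ in Proposition 4.1. ∎

## References

[APPRS] N. Alon, J. Pach, R. Pinchasi, R. Radoičić and M. Sharir, *Crossing patterns of semi-algebraic sets*, J. Combin. Theory Ser. A 111 (2005), 310–326.

[BHKR] R. Bindua, H. Hatami, H. Karimi and R. Robere, *Lower bounds for approximate sign rank*, arXiv:2605.01038.

[Fo] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. System Sci. 65 (2002), 612–625.

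[FR] P. Frankl and V. Rödl, *Forbidden intersections*, Trans. Amer. Math. Soc. 300 (1987), 259–286.

[Fu] K. Funano, *Estimates of Gromov's box distance*, arXiv:0706.3086.

[GSV] N. Gigli, K. Suzuki and S. Vincini, *Pyramids and extended metric measure spaces*, arXiv:2607.26626.

[G] M. Gromov, *Metric structures for Riemannian and non-Riemannian spaces*, Birkhäuser, Boston, 2007.

[KK] J. Kahn and G. Kalai, *A counterexample to Borsuk's conjecture*, Bull. Amer. Math. Soc. 29 (1993), 60–62.

[KL] P. Keevash and E. Long, *Frankl–Rödl type theorems for codes and permutations*, arXiv:1402.6294.

[KT] J. T. Kent and D. E. Tyler, *Redescending M-estimates of multivariate location and scatter*, Ann. Statist. 19 (1991), 2102–2119.

[N] H. Nakajima, *Box distance and observable distance via optimal transport*, arXiv:2204.04893.

[S] T. Shioya, *Metric measure geometry*, IRMA Lectures in Mathematics and Theoretical Physics 25, EMS, Zürich, 2016.

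[Y] S. Yokota, *Geometry of geometric data set I*, arXiv:2603.23316.
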